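# Universal Regularity of Optimal Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequency analyses of adversarial training depend on the regularity of the map that sends an input to its worst-case perturbation. We ask how irregular a network can make this map, for instance by using phase-shifted heads of very high frequency. The answer is governed by the modulus of convexity of the threat model. If the threat norm is strictly convex, the optimal attacks on **all continuous losses** share one modulus of continuity outside sets of small probability. If it is not, three phase-shifted heads rule out every such estimate. For $\ell_p$ attacks of radius $\epsilon$ in dimension $d$, with $1<p<\infty$, shifting a random input by $\sigma\epsilon$ changes the attack, for the worst loss, by order $\epsilon\min\{1,d\sigma\}^{1/\max(2,p)}$ on average. This is sharp in both $\sigma$ and $d$. For $p\ge2$ the same rate holds in root mean square, with no logarithmic loss at the endpoint $p=2$. For $p=1$ and $p=\infty$ there is no decay.

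## 1 Introduction

Adversarial training evaluates a network at a perturbed point $\mathcal A(x)=x+\delta(x)$ in place of the input $x$ [Madry et al., 2018]. Kim et al. [2023] call $\mathcal A$ the *adversarial function* and study the composition $\mathcal T\circ\mathcal A$, for a network $\mathcal T$, in the frequency domain. Their proof assigns to this composition the Sobolev regularity of the activation, which is implicitly a hypothesis on $\mathcal A$. Their method, PhaseAT, then multiplies the heads of the network by rapidly oscillating phases.

Since $\mathcal A$ is computed from the network, these two steps raise a question: *can high frequencies in the network make the optimal attack oscillate arbitrarily fast?*

For $\ell_\infty$ attacks of radius $\epsilon$ they can. Consider the two-headed function
$$f(z)=z_1+\gamma\sin(\omega z_1)\tanh z_2,\qquad 0<\gamma<1/\omega .$$
It increases in $z_1$, so the optimal attack has $\delta_1=\epsilon$ and
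$$\delta_2(x)=\epsilon\operatorname{sign}\sin(\omega(x_1+\epsilon)).$$
This is a square wave of full amplitude and arbitrary frequency, however small $\gamma$ is.

We show that nothing of this kind can happen for Euclidean attacks, whatever the network. Earlier regularity results for attacks assume smoothness or nondegeneracy of the loss, and their constants depend on it [Sinha et al., 2018; Kanai et al., 2023; Haldar and Song, 2023]. Our estimates use only continuity and contain no quantity that depends on the loss. The contributions are as follows.

- For every norm, we bound the oscillation of the optimal attack by the inverse of the modulus of convexity (Theorem 3.1).
- For Euclidean attacks, we prove an endpoint mean-square estimate whose constant is linear in the dimension (Theorem 3.2).
- Using phase-shifted networks, we show that strict convexity is necessary (Theorem 4.1). We then determine the sharp rate for every $\ell_p$, including its dependence on the dimension (Theorem 4.2).

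## 2 Background of Optimal Attacks

**The attack.** Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with closed unit ball $K$, and let $|\cdot|$ be the Euclidean norm. Fix a label, and let $f(z)$ be the loss of the network at $z$ for that label. We assume only that $f:\mathbb R^d\to\mathbb R$ is continuous. The optimal attack satisfies
$$\mathcal A(x)=x+\delta(x)\in M(x):=\operatorname*{argmax}_{z\in x+\epsilon K}f(z).$$

Ties need a consistent rule, since every attack is optimal for a constant loss. We break them by maximizing a fixed linear function $\zeta\cdot z$ over $M(x)$. The support function of $M(x)$ is jointly Borel in $(x,\zeta)$ and, for each $x$, differentiable at almost every $\zeta$. By Fubini's theorem, almost every $\zeta$ therefore selects a unique point for almost every $x$, measurably in $x$. We fix any such $\zeta$.

**The data.** Optimal attacks can jump, so we measure their regularity at a random input $X$. We assume that its law $\mathbb P$ has a density with
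$$\rho(y)\le e^{\Lambda\|x-y\|}\rho(x)\quad\text{for all }x,y,\qquad\text{and we set } D=d+\Lambda\epsilon. \tag{2.1}$$
For example, let $X=X_0+Z$, where $X_0$ is arbitrary and the independent noise $Z$ has density proportional to $e^{-d\|z\|/\epsilon}$ [Hardt and Talwar, 2010]. Then $\mathbb E\|Z\|=\epsilon$ and $D=2d$. Thus (2.1) covers every finite dataset with such a random start.

**The modulus of convexity.** For $t\in[0,2]$, let
$$\mathfrak m(t)=\min\Big\{1-\Big\|\frac{u+v}2\Big\|:\ u,v\in K,\ \|u-v\|\ge t\Big\}.$$
This function is nondecreasing and satisfies $\mathfrak m(t)\le t/2$. It is positive for all $t>0$ exactly when the norm is strictly convex.

We use two classical facts. For $d\ge2$, the minimum is attained at unit vectors with $\|u-v\|=t$ [Lindenstrauss and Tzafriri, 1979, §1.e]. For $\ell_p$ with $1<p<\infty$,
$$\mathfrak m(t)\ge c_pt^q,\qquad q=\max(2,p), \tag{2.2}$$
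where $c_p>0$ is independent of $d$ and $c_2=1/8$ [Hanner, 1956].

## 3 Regularity of the Adversarial Function

This section states the upper bounds. All proofs are in the Supplementary Materials (Section 7).

### 3.1 A modulus of continuity shared by all losses

**Theorem 3.1.** *For every continuous $f$ and $\kappa\in(0,1]$ there is a measurable set $G$ such that*
$$\mathfrak m\Big(\frac{\|\delta(x)-\delta(y)\|}{\epsilon}\Big)\le\frac{\|x-y\|}{2\kappa\epsilon}\qquad\text{for all }x,y\in G, \tag{3.1}$$
*and $\mathbb P(G)\ge e^{-D\kappa}$ for every law satisfying (2.1). Consequently, whenever $\mathfrak m(t)>0$,*
$$\mathbb P\big(\|\delta(X+h)-\delta(X)\|\ge t\epsilon\big)\le\frac{D\|h\|}{\epsilon\,\mathfrak m(t)}\qquad\text{for all }h\in\mathbb R^d. \tag{3.2}$$

For $\ell_p$ attacks with $1<p<\infty$, the perturbation is therefore Hölder continuous of exponent $1/q$ on $G$. In the Euclidean case,
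$$|\delta(x)-\delta(y)|^2\le 4\epsilon|x-y|/\kappa$$
outside a set of probability at most $D\kappa$. The loss determines where this set lies, but it does not affect either bound.

### 3.2 The Euclidean endpoint

For the Euclidean norm, integrating (3.2) bounds the second moment only up to a logarithm, because each dyadic size of jump could contribute equally. The next theorem shows that the different sizes cannot all be extremal at once.

**Theorem 3.2.** *For the Euclidean threat model there is an absolute constant $C$ such that, for every continuous $f$ and every $h$,*
$$\mathbb E\,|\delta(X+h)-\delta(X)|^2\le CD\epsilon|h|. \tag{3.3}$$
*In particular, for every unit vector $v$ and every $\eta>0$,*
$$\int_{|\xi\cdot v|\ge\eta}\big|\widehat{\sqrt\rho\,\delta}(\xi)\big|^2\,d\xi\le\frac{CD\epsilon}{\eta}. \tag{3.4}$$

Here $\widehat u(\xi)=\int e^{-2\pi ix\cdot\xi}u(x)\,dx$. The total energy of $\sqrt\rho\,\delta$ is at most $\epsilon^2$. By (3.4), no architecture can place a fixed share of this budget at frequencies much larger than $D/\epsilon$ along a given direction. This applies in particular to the principal direction used by PhaseAT.

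## 4 Phase-shifted Networks and Sharpness

### 4.1 Three heads attain the modulus of convexity

Following Cai et al. [2020] and Kim et al. [2023], consider scalar networks
$$\mathcal T(z)=\operatorname{Re}\sum_{j=0}^{2}e^{i\omega_j(z\cdot\mathbf p)}\mathcal H_j(z),\qquad\omega_0=0, \tag{4.1}$$
where $\mathbf p$ is a fixed direction. We need only complex *affine* heads $\mathcal H_j$. A strictly increasing function of $\mathcal T$, such as the logistic loss for the negative class, has the same maximizers as $\mathcal T$. We therefore take $f=\mathcal T$.

**Theorem 4.1.** *Let $d\ge2$, $t\in(0,2]$ and $\sigma\in(0,1)$. For every norm there is a vector $h$ with $\|h\|=\sigma\epsilon$ such that*
$$\sup_{\mathcal T}\ \mathbb P\big(\|\delta(X+h)-\delta(X)\|\ge(1-\sigma)t\epsilon\big)\ge1-\frac{2\mathfrak m(t)}\sigma,$$
*where the supremum is over networks (4.1) with affine heads.*

Thus a change of order $t\epsilon$ is rare for every loss when $\sigma\ll\mathfrak m(t)/D$, and typical for some phase-shifted network when $\sigma\gg\mathfrak m(t)$.

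To summarize the worst case, define for $k=1,2$
$$\Omega_k(\sigma)=\sup_f\ \sup_{\|h\|\le\sigma\epsilon}\ \frac1\epsilon\Big(\mathbb E\|\delta(X+h)-\delta(X)\|^k\Big)^{1/k}.$$
Applying (3.2) where $\mathfrak m(t)>0$ and Theorem 4.1 where $\mathfrak m(t)=0$ gives, for $d\ge2$,
$$\lim_{\sigma\to0}\Omega_k(\sigma)=\max\{t:\mathfrak m(t)=0\}. \tag{4.2}$$
The right side is the length of the longest segment in the unit sphere. Hence *optimal attacks are equicontinuous in mean if and only if the threat model is strictly convex.*

### 4.2 Sharp rates for $\ell_p$ attacks

**Theorem 4.2.** *Let $d\ge2$ and $\Lambda\epsilon\le d$, and let the threat norm be $\ell_p$. If $1<p<\infty$, then for all $\sigma>0$*
$$\Omega_1(\sigma)\asymp\min\{1,d\sigma\}^{1/\max(2,p)},$$
*with constants depending only on $p$. If $2\le p<\infty$, the same holds for $\Omega_2$. If $p\in\{1,\infty\}$, then $\Omega_1(\sigma)=\Omega_2(\sigma)=2$ for all $\sigma>0$.*

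In particular, neither the power of $|h|$ nor the factor $d$ in (3.3) can be improved. For $1<p<\infty$, the distance over which an optimal perturbation is guaranteed to stay nearly unchanged on average is of order $\epsilon/d$.

## 5 Related Work

### 5.1 Regularity of Attacks

Sinha et al. [2018] replace the constraint by a penalty strong enough to make the inner problem strongly concave for a smooth loss. Kanai et al. [2023] study dependence on the network parameters. They obtain local Lipschitz bounds for $\ell_2$ attacks under nondegeneracy conditions, and show for linear models that $\ell_\infty$ attacks behave worse.

Haldar and Song [2023] are closest to us in viewing the attack as a function of the input. They describe gradient-flow attacks on smooth losses by piecewise Hölder classes, whose pieces come from the stable sets of the flow. Our bounds concern global maximizers and are uniform over all continuous losses. Bungert et al. [2023] prove regularity for a different object, the boundary of an optimal robust classifier.

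With a quadratic penalty, the attack is the gradient of a convex function. For such gradients, Carlier et al. [2024, Corollary 2.2] bound the mean squared oscillation over balls linearly in the radius. Their proof rests on the bounded variation of the gradient. Under a hard constraint there is no uniform bound on the variation, since it would make $\Omega_1$ linear in $\sigma$, contrary to Theorem 4.2.

### 5.2 Parallel Sets and Stacks of Balls

The contraction in Lemma 7.2 is the device behind Kneser's inequality for parallel volumes [Kneser, 1951; Stachó, 1976]. Jog [2020] applied that inequality to adversarial risk. We apply the contraction to each visible piece of an ordered stack of balls. Nivasch et al. [2012] studied the visible perimeter of such stacks in the plane.

The set $G$ is analogous to the set of points away from the ends of transport rays in Monge's problem [Caffarelli et al., 2002]. There a single potential generates all the rays, whereas here each level of the loss has its own distance function. The logarithmic smoothing in Section 7.3 was suggested by the approximation of envelopes through Liouville-type equations [Berman, 2019].

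## 6 Conclusion

The worst-case regularity of the adversarial function is a property of the threat model. Strictly convex balls limit its oscillation for every network. Balls with flat pieces, including the $\ell_\infty$ ball used by PhaseAT, let a phase-shifted network make it oscillate at any frequency.

These results concern exact maximizers over the full ball. They do not extend to one-step attacks: for $f(z)=\sin\omega z_1$, the normalized gradient changes sign under a shift of $\pi/\omega$. For $1<p<2$ we have determined $\Omega_1$, but our bounds on $\Omega_2$ differ by the square root of a logarithm.

## 7 Supplementary Materials

### 7.1 Preliminaries

We rescale so that $\epsilon=1$ and $D=d+\Lambda$. Note that $X+h$ satisfies (2.1) whenever $X$ does. We repeatedly use the following elementary fact.

> **(P)** If $F$ and $g$ are continuous on a compact set, then as $\gamma\downarrow0$ every cluster point of maximizers of $F+\gamma g$ maximizes $g$ over $\operatorname{argmax}F$.

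**Finite attacks.** Let $S\subset\mathbb R^d$ be a finite set with a strict total order $\succ$. For $a\in S$ and $r>0$, define the cell
$$C_a(r)=\{x:\|x-a\|\le r,\ \ \|x-b\|>r\text{ for all }b\succ a\}.$$
For fixed $r$ the cells partition $S+rK$. Put $U=S+K$. The attack associated with $S$ is $\mathcal A(x)=a$ on $C_a(1)$, with $\delta=0$ outside $U$.

**Lemma 7.1.** *For each continuous $f$ there are finite ordered sets $S_n$, independent of $\rho$, such that $\delta_n\to\delta$ almost everywhere and every point lies in $U_n$ for all large $n$.*

*Proof.* Order the grid $n^{-1}\mathbb Z^d\cap[-n,n]^d$ by the values of $f(z)+\gamma\zeta\cdot z$, breaking ties arbitrarily. Call the resulting attack $\mathcal A_{\gamma,n}$. As $n\to\infty$, the cluster points of $\mathcal A_{\gamma,n}(x)$ maximize this function on $x+K$. By (P), for almost every $x$,
$$\lim_{\gamma\downarrow0}\limsup_{n\to\infty}\|\mathcal A_{\gamma,n}(x)-\mathcal A(x)\|=0.$$
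These norms are at most $2$. By the reverse Fatou lemma and dominated convergence, the same limit holds after integration against a Gaussian measure. Choose a diagonal sequence with $n\to\infty$ that converges in mean, and then a subsequence that converges almost everywhere. ∎

**Contracting the cells.**

**Lemma 7.2.** *Let $0<r\le R$ and $H_a(z)=a+\frac rR(z-a)$. Then $H_a(C_a(R))\subset C_a(r)$, and every measurable $E\subset C_a(R)$ satisfies*
$$\mathbb P(H_aE)\ge(r/R)^de^{-\Lambda(R-r)}\,\mathbb P(E).$$

*Proof.* The map sends $a+RK$ onto $a+rK$ and moves each of its points by at most $R-r$. The inclusion follows from the triangle inequality. The estimate follows from a change of variables and (2.1). ∎

For $\kappa\in(0,1]$, take $r=1$ and $R=1+\kappa$, and put $G_\kappa=\bigcup_aH_a(C_a(1+\kappa))\subset U$. The union is disjoint, so
$$\mathbb P(G_\kappa)\ge e^{-D\kappa}\,\mathbb P(U),\qquad\mathbb P(U\setminus G_\kappa)\le D\kappa. \tag{7.1}$$
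If $x\in G_\kappa\cap C_a(1)$, then $x+\kappa(x-a)\in C_a(1+\kappa)$. Hence
$$\|(b-x)+\kappa(a-x)\|>1+\kappa\qquad\text{for all }b\succ a. \tag{7.2}$$

**A divergence inequality for stacked sets.** In the next lemma the norm is Euclidean.

**Lemma 7.3.** *Let $P_1,\dots,P_N$ be compact domains with smooth boundary. Let $V_i$ be a vector field that is smooth near $P_i$, satisfies $|V_i|\le1$ on $P_i$, and equals the outer unit normal on $\partial P_i$. Put $Q_i=P_i\setminus\bigcup_{j<i}P_j$. Then*
$$\sum_i\int_{Q_i}(\operatorname{div}V_i+\Lambda)\,d\mathbb P\ge0.$$

*Proof.* Extend $V_i|_{P_i}$ continuously to $\mathbb R^d$, with norm at most $1$, so that it equals $\nabla\operatorname{dist}(\cdot,P_i)$ on an outer tubular collar. Let $\kappa>0$ be less than a third of the width of every collar, and set $T_i(x)=x+\kappa V_i(x)$.

We claim that $\bigcup_iP_i\subset\bigcup_iT_i(Q_i)$. Given $y$ in the left side, let $i$ be the first index with $\operatorname{dist}(y,P_i)\le\kappa$. Brouwer's theorem, applied to $x\mapsto y-\kappa V_i(x)$, gives a point $x$ with $|x-y|\le\kappa$ and $T_i(x)=y$.

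If $x\notin P_i$, then $0<\operatorname{dist}(x,P_i)\le2\kappa$. This gives $\operatorname{dist}(y,P_i)=\operatorname{dist}(x,P_i)+\kappa>\kappa$, a contradiction. The choice of $i$ also excludes $x\in P_j$ for $j<i$. So $x\in Q_i$, proving the claim.

By the area formula and (2.1),
$$\sum_i\mathbb P(Q_i)\le\sum_i\mathbb P(T_iQ_i)\le\sum_i\int_{Q_i}e^{\Lambda\kappa}\,|\det(I+\kappa\nabla V_i)|\,d\mathbb P .$$
Subtract the left side, divide by $\kappa$, and let $\kappa\to0$. ∎

### 7.2 Proof of Theorem 3.1

**Finite attacks.** Let $x,y\in G_\kappa$ with $\mathcal A(y)\succ\mathcal A(x)$. By (7.2),
$$1+\kappa<\|y-x\|+\|\delta(y)+\kappa\delta(x)\|\le\|y-x\|+(1-\kappa)+\kappa\|\delta(x)+\delta(y)\|.$$
By symmetry, every pair $x,y\in G_\kappa$ satisfies
$$x+\delta(x)=y+\delta(y)\qquad\text{or}\qquad\kappa\big(2-\|\delta(x)+\delta(y)\|\big)\le\|x-y\|. \tag{7.3}$$
The second alternative implies (3.1) by the definition of $\mathfrak m$. The first implies it because $\mathfrak m(t)\le t/2$ and $\kappa\le1$.

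**Passing to the limit.** Take $S_n$ from Lemma 7.1, with the corresponding sets $G_{\kappa,n}$. Let $\Gamma_n$ be the graph of $\delta_n$ over $G_{\kappa,n}$. By the Arzelà–Ascoli theorem, we may pass to a subsequence along which $\min\{1,\operatorname{dist}(\cdot,\Gamma_n)\}$ converges pointwise.

Let $G$ consist of the points $x$ that lie in infinitely many $G_{\kappa,n}$ and satisfy $\delta_n(x)\to\delta(x)$. This set does not depend on $\rho$. Since $\mathbb P(U_n)\to1$, (7.1) gives
$$\mathbb P(G)\ge\limsup_n\mathbb P(G_{\kappa,n})\ge e^{-D\kappa}.$$
For $x\in G$, the distance from $(x,\delta(x))$ to $\Gamma_n$ tends to zero along a subsequence, and hence along the whole sequence. Condition (7.3) is closed in $(x,\delta(x),y,\delta(y))$. It therefore holds for all $x,y\in G$, which proves (3.1).

**Shifts.** We may assume $\|h\|<2\mathfrak m(t)$, since otherwise (3.2) is trivial. Choose $\kappa$ with $\|h\|/(2\mathfrak m(t))<\kappa\le1$. If both $X$ and $X+h$ lie in $G$, then (3.1) forces $\|\delta(X+h)-\delta(X)\|<t$. The probability that one of them lies outside $G$ is at most $2D\kappa$. Letting $\kappa\downarrow\|h\|/(2\mathfrak m(t))$ proves (3.2). ∎

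### 7.3 Proof of Theorem 3.2

Put $\sigma=|h|>0$ and $\theta=D\sigma$, so that $\sigma\le\theta$. Since $|\delta|\le1$, we may assume $\theta\le10^{-6}$. For a finite attack and $x\in C_a(1)$, define
$$J(x)=\max\{|a-b|:\ b\succeq a,\ |x-b|\le1+\sigma\},\qquad\tau(x)=1-|x-a|^2,$$
and set $J=0$ outside $U$. If $x,x+h\in U$, then
$$|\delta(x+h)-\delta(x)|\le\sigma+J(x)+J(x+h).$$
By Lemma 7.1 and Fatou's lemma, (3.3) follows once we prove, for every law satisfying (2.1), that
$$\mathbb EJ^2\le C\theta. \tag{7.4}$$

The idea is to replace each pair of nearby balls by one smooth body with a concave neck. A single application of Lemma 7.3 to these bodies then controls jumps of all sizes together.

**Step 1: large jumps and deep points.** Let $x\in G_\kappa\cap C_a(1)$ with $J(x)>0$, and let $b$ attain $J(x)$. Squaring (7.2) gives
$$(1+\kappa)^2<(1+\kappa)|b-x|^2+\kappa(1+\kappa)|a-x|^2-\kappa|a-b|^2 .$$
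Since $|b-x|^2\le1+3\sigma$, we obtain $\kappa(\tau+J^2)<6\sigma$. Taking $\kappa=6\sigma/u$ in (7.1) yields
$$\mathbb P(J>0,\ \tau+J^2\ge u)\le6\theta/u\qquad(u>0). \tag{7.5}$$
For $u<6\sigma$ this bound is trivial.

The points with $J<2\sqrt\theta$ contribute at most $4\theta$ to $\mathbb EJ^2$. Those with $J\ge1/4$ contribute $O(\theta)$, by (7.5) and $J\le3$. Every other point satisfies $\alpha\le J<2\alpha$ for a power of two $\alpha\in[\sqrt\theta,1/8]$. All sums over $\alpha$ below run over these values.

By (7.5), the points with $\alpha\le J<2\alpha$ and $\tau\ge\alpha/4$ contribute in total at most $\sum_\alpha4\alpha^2\cdot24\theta/\alpha=O(\theta)$. It remains to prove
$$\sum_\alpha\alpha^2\,\mathbb P(E_\alpha)\le C\theta,\qquad E_\alpha=\{\alpha\le J<2\alpha,\ \tau<\alpha/4\}. \tag{7.6}$$

**Step 2: smoothing a pair of balls.** Consider the finitely many triples $i=(a,b,t)$ with $a,b\in S$ and
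$$b\succ a,\qquad L:=|a-b|\in[\sqrt\theta,1/4],\qquad t\in\{0,\sigma,2\sigma,\dots\},\qquad t\le L/4 .$$
For each triple define
$$w_i(x)=\min_{0<s<1}\Big\{(1-s)\big(|x-a|^2+t\big)+s|x-b|^2+\sigma\log\frac1{s(1-s)L}\Big\},\qquad P_i=\{w_i\le1\}.$$
The expression is strictly convex in $s$ and tends to infinity at both ends. Its minimizer $s=s(x)$ is smooth and is determined by
$$|x-b|^2-|x-a|^2-t=\sigma\Big(\frac1s-\frac1{1-s}\Big). \tag{7.7}$$
Write
$$\nu=\frac{b-a}L,\qquad c=a+sL\nu,\qquad\beta=s(1-s)L,\qquad\mu=s(1-s)L^2+(1-s)t+\sigma\log\frac1\beta .$$
The minimized expression equals $|x-c(s)|^2+\mu(s)$. At the minimizer, therefore,
$$w_i=|x-c|^2+\mu,\qquad\nabla w_i=2(x-c),\qquad\mu'(s)=2L\,(x-c)\cdot\nu. \tag{7.8}$$

Since $\mu>0$, we have $|x-c|\le1$ on $P_i$. The left side of (7.7) equals $-2L(x-\frac{a+b}2)\cdot\nu-t$, so its absolute value is at most $3L$ on $P_i$. The absolute value of the right side is at least $\sigma\big(\frac1{s(1-s)}-4\big)$. Hence, on $P_i$,
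$$\frac1\beta\le\frac4L+\frac3\sigma\le\frac7\sigma,\qquad\mu\le\frac1{64}+\frac1{16}+\sigma\log\frac7\sigma\le\frac14 .$$

Set $R=\sqrt{1-\mu}$, which lies in $[\sqrt3/2,1]$ on $P_i$, and put $V_i=(x-c)/R$. By (7.8), $\nabla w_i\ne0$ on $\{w_i=1\}$, and $(P_i,V_i)$ satisfies the hypotheses of Lemma 7.3.

Differentiating (7.7) gives $L\nabla s=k\nu$, where
$$k=\frac{2L^2}{\sigma\,(s^{-2}+(1-s)^{-2})}\ge\frac{2\beta^2}\sigma .$$
Thus $\operatorname{div}(x-c)=d-k$. By (7.8), we also have $\nabla(1/R)=kR^{-3}\big((x-c)\cdot\nu\big)\nu$. Therefore
$$\operatorname{div}V_i=\frac1R\Big[d-k\big(1-(V_i\cdot\nu)^2\big)\Big].$$

At points of $P_i$ where $\beta\ge4\sigma$, (7.7) gives
$$2L\,\big|(x-\tfrac{a+b}2)\cdot\nu\big|\le t+\sigma L/\beta\le L/2 .$$
At such points $|(x-c)\cdot\nu|\le\frac14+\frac L2\le\frac38$, so $(V_i\cdot\nu)^2\le\frac12$. Writing $\beta_i(x)$ for the value of $\beta$ at $x$, we conclude that
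$$\operatorname{div}V_i\le2d-\frac{\beta_i^2}\sigma\,\mathbf 1\{\beta_i\ge4\sigma\}\qquad\text{on }P_i. \tag{7.9}$$

**Step 3: stacking the bodies.** List the triples in decreasing $\succ$-order of $a$. For equal $a$, list them in decreasing order of $t$, and break remaining ties arbitrarily. Let $Q_i$ be as in Lemma 7.3. Put $\beta_*=\beta_i$ on $Q_i$, and $\beta_*=0$ outside $\bigcup_iQ_i$. That lemma and (7.9) give
$$\mathbb E\big[\beta_*^2\,\mathbf 1\{\beta_*\ge4\sigma\}\big]\le(2d+\Lambda)\sigma\le2\theta. \tag{7.10}$$

**Step 4: moving $E_\alpha$ into the necks.** Fix $\alpha$, and set
$$\lambda=\sigma\log(32/\alpha),\qquad r=\sqrt{1-\lambda}.$$
Then $\lambda\alpha\le\sigma$ and $D\lambda\le\theta\log(32/\sqrt\theta)\le\frac12$. For $x\in E_\alpha\cap C_a(1)$, let $x'=a+r(x-a)$. By Lemma 7.2, $x'\in C_a(r)$. We claim that
$$\beta_*(x')\ge\alpha/100. \tag{7.11}$$

We first find a body containing $x'$. Let $b$ attain $J(x)$, so that $L=|a-b|\in[\alpha,2\alpha)$. Let $t$ be the largest multiple of $\sigma$ not exceeding $r^2\tau(x)$. Then $i=(a,b,t)$ is one of our triples, and
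$$r^2-\sigma<|x'-a|^2+t\le r^2. \tag{7.12}$$
Using $1-r\le\lambda$ and $L^2+\tau(x)\le\alpha$, we also get
$$\begin{aligned}|x'-b|^2&=r|x-b|^2+(1-r)L^2-r(1-r)|x-a|^2\\&\le r^2+3\sigma+(1-r)\big(L^2+\tau(x)\big)\le r^2+4\sigma .\end{aligned}$$
Taking $s=\frac12$ in the definition of $w_i$ now gives
$$w_i(x')\le r^2+2\sigma+\sigma\log(4/\alpha)=1+\sigma(2-\log8)<1 .$$
So $x'\in Q_j$ for a triple $j=(a',b',t')$ listed no later than $i$.

Next we bound $\beta_j(x')$. Since $b'\succ a'\succeq a$ and $x'\in C_a(r)$, we have $|x'-b'|^2>r^2$. If $a'\succ a$, then likewise $|x'-a'|^2>r^2$. If $a'=a$, then $t'\ge t$ and (7.12) applies. In both cases $|x'-a'|^2+t'>r^2-\sigma$. It follows that
$$1\ge w_j(x')\ge r^2-\sigma+\sigma\log\frac1{\beta_j(x')}.$$
Hence $\beta_j(x')\ge\alpha/(32e)$, which proves (7.11).

The contracted sets lie in the disjoint cells $C_a(r)$, and $r^de^{-\Lambda(1-r)}\ge e^{-D\lambda}\ge\frac12$. Lemma 7.2 therefore gives
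$$\mathbb P(E_\alpha)\le2\,\mathbb P(\beta_*\ge\alpha/100).$$
Also $\alpha/100\ge\sqrt\theta/100\ge4\sigma$. Summing a geometric series and using (7.10),
$$\sum_\alpha\alpha^2\,\mathbb P(E_\alpha)\le2\,\mathbb E\sum_{\alpha\le100\beta_*}\alpha^2\le\frac83\cdot10^4\ \mathbb E\big[\beta_*^2\,\mathbf 1\{\beta_*\ge4\sigma\}\big]\le C\theta .$$
This proves (7.6), and with it (3.3).

**Step 5: the frequency bound.** Let $u=\sqrt\rho\,\delta$. Since $\|u\|_{L^2}\le1$, we may assume $\eta\ge D$. For $|h|\le1/\eta$, (2.1) gives $|\sqrt{\rho(x+h)/\rho(x)}-1|\le\Lambda|h|\le1$. By (3.3),
$$\|u(\cdot+h)-u\|_{L^2}^2\le2\,\mathbb E|\delta(X+h)-\delta(X)|^2+2\Lambda^2|h|^2\le CD/\eta .$$
If $|\xi\cdot v|\ge\eta$, then
$$\eta\int_0^{1/\eta}|e^{2\pi is\,\xi\cdot v}-1|^2\,ds\ge2-\frac1\pi\ge1 .$$
Average the previous bound over $h=sv$ with $0\le s\le1/\eta$. Plancherel's theorem then gives (3.4). ∎

### 7.4 Proof of Theorem 4.1

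Write $m=\mathfrak m(t)$. We may assume $2m<\sigma$.

**A wide section near the boundary.** Choose unit vectors $u,v$ with $\|u-v\|=t$ and $\|(u+v)/2\|=1-m$. If $z\in[u,v]$, then $u+v-z\in K$, so $\|z\|\ge1-2m$. On the rest of the line through $u$ and $v$, the norm is at least $1$ by convexity.

The Hahn–Banach theorem therefore gives a linear functional $\phi$ of norm one with $\phi(u)=\phi(v)\ge1-2m$. It also gives a functional $\psi$ of norm one with $\psi(u-v)=t$. Put
$$\Sigma_s=K\cap\{\phi=1-s\}.$$
For $2m\le s<\sigma$, the number $(1-s)/\phi(u)$ lies in $[1-s,1]$. Multiplying $u$ and $v$ by it gives two points of $\Sigma_s$. Hence
$$\max_{\Sigma_s}\psi-\min_{\Sigma_s}\psi\ge(1-s)t>(1-\sigma)t. \tag{7.13}$$
Choose $h$ with $\|h\|=\phi(h)=\sigma$.

**The network.** For $\vartheta\in[0,1)$, put $y(z)=\phi(z)/\sigma+\vartheta$ and
$$\mathcal T(z)=\cos2\pi y(z)+\gamma\big[y(z)+\gamma'\psi(z)\cos\pi y(z)\big],\qquad\gamma,\gamma'>0 .$$
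This has the form (4.1) with affine heads, $z\cdot\mathbf p=\phi(z)$ and $\omega_j=\pi j/\sigma$.

The largest integer value of $y$ on $x+K$ is $j=\lfloor y(x)+1/\sigma\rfloor$. It is attained exactly on $x+\Sigma_{s(x)}$, where
$$s(x)=\sigma\big(y(x)+1/\sigma-j\big)\in[0,\sigma).$$
Replacing $x$ by $x+h$ increases $j$ by one and leaves $s(x)$ unchanged. For uniformly random $\vartheta$, $s(X)$ is uniform on $[0,\sigma)$. We may therefore fix $\vartheta$ with
$$\mathbb P\big(s(X)\ge2m\big)\ge1-2m/\sigma .$$

Suppose that $\gamma'(\|x\|+2)<\frac12$, so that $|\gamma'\psi|<\frac12$ on both $x+K$ and $x+h+K$. Let $\gamma\downarrow0$. By (P), every cluster point of $\delta(x)$ maximizes $(-1)^j\psi$ on $\Sigma_{s(x)}$. Every cluster point of $\delta(x+h)$ minimizes the same function on the same set. If $s(x)\ge2m$, (7.13) gives
$$\liminf_{\gamma\downarrow0}\|\delta(x+h)-\delta(x)\|>(1-\sigma)t .$$
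Apply Fatou's lemma along a sequence $\gamma\downarrow0$, and then let $\gamma'\downarrow0$. ∎

### 7.5 Proof of Theorem 4.2

For $p\in\{1,\infty\}$ the unit sphere contains a segment of length $2$. The claim then follows from (4.2), since $\Omega_k$ is nondecreasing and at most $2$. From now on $1<p<\infty$, and all constants depend only on $p$.

**Upper bounds.** Let $\|h\|\le\sigma$. By (2.2) and (3.2), the variable $Y=\|\delta(X+h)-\delta(X)\|\le2$ satisfies
$$\mathbb P(Y\ge t)\le\min\{1,Cd\sigma t^{-q}\}.$$
Integration gives $\mathbb EY^k\le C(d\sigma)^{k/q}$ for $k<q$. This covers $k=1$, and also $k=2$ when $p>2$. The case $k=p=2$ is Theorem 3.2.

Since $\Omega_2\ge\Omega_1$, it remains to bound $\Omega_1$ from below.

**Volumes of sections.** Put $n=d-1$. For a functional $\phi$ of norm one, define $\Sigma_s$ as in Section 7.4 and let
$$r(s)=\big(\operatorname{vol}_n\Sigma_s/\operatorname{vol}_n\Sigma_1\big)^{1/n}.$$
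By the Brunn–Minkowski inequality and symmetry, $r$ is concave and nondecreasing on $[0,1]$. We claim that $\phi$ can be chosen so that
$$c_0s^{1/q}\le r(s)\le C_0s^{1/q}\qquad(0\le s\le1). \tag{7.14}$$

Any $u,v\in\Sigma_s$ satisfy $\mathfrak m(\|u-v\|)\le s$. Since $r(s)\le\operatorname{diam}\Sigma_s$, the upper bound follows from (2.2).

For the lower bound with $p\ge2$, take $\phi(z)=z_1$. Then $r(s)=(1-(1-s)^p)^{1/p}\ge s^{1/p}$.

For $p<2$, take $\phi(z)=d^{1/p-1}\sum_iz_i$. The Euclidean ball $B$ of radius $R_0=d^{1/2-1/p}$ lies in $K$, and $\max_B\phi=1$. With $B'=B\cap\ker\phi$, this gives
$$\operatorname{vol}_n\Sigma_s\ge s^{n/2}\operatorname{vol}_nB'.$$
Moreover, $K$ lies in the $\ell_1$ ball of radius $d^{1-1/p}$, while $B$ contains $d^{-1/p}[-1,1]^d$. So $\operatorname{vol}K/\operatorname{vol}B\le d^d/d!\le e^d$. Comparing $K$ with a double cone and $B$ with a cylinder,
$$\frac{2R_0}d\operatorname{vol}_n\Sigma_1\le\operatorname{vol}K\le e^d\operatorname{vol}B\le2R_0e^d\operatorname{vol}_nB' .$$
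Thus $r(s)\ge\sqrt s\,(de^d)^{-1/n}\ge\sqrt s/(2e^2)$, which proves (7.14).

**Growth between layers.** Let $N=(2C_0/c_0)^q$, so that $r(Ns)\ge2r(s)$ whenever $Ns\le1$. By monotonicity of $\Omega_1$, it suffices to treat $2Nd\sigma\le1$. Put $W(s)=(r(s)/r(d\sigma))^n$, with $W(s)=0$ for $s\le0$.

For $s\in[d\sigma,(d+1)\sigma)$, concavity of $r$ gives
$$1\le W(s)\le(1+1/d)^n\le e. \tag{7.15}$$
By concavity of $\log r$, every chord to the left of $s$ has slope at least that of the chord over $[s,Ns]$. The latter slope is at least $(\log2)/(Ns)$. Since $n\sigma/s\ge\frac13$, we obtain
$$W(s-k\sigma)\le e^{-c_1k}\,W(s)\quad(k\ge1),\qquad c_1=\frac{\log2}{3N}. \tag{7.16}$$

**A random loss.** On the hyperplanes $L_j=\{\phi=j\sigma\}$, $j\in\mathbb Z$, take independent Poisson processes of intensity $1/\operatorname{vol}_n\Sigma_{d\sigma}$. Call their union $\Pi$. Choose $h$ with $\|h\|=\phi(h)=\sigma$.

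Fix $x$, and let $j$ be the integer for which $s=\phi(x)+1-j\sigma$ lies in $[d\sigma,(d+1)\sigma)$. Write $K_0=x+K$ and $K_1=x+h+K$, and consider the disjoint sets
$$A_0=K_0\cap L_j,\qquad A_1=(K_1\setminus K_0)\cap L_{j+1},\qquad A_2=\bigcup_{k\ge1}\big[(K_0\cap L_{j+k})\cup(K_1\cap L_{j+1+k})\big].$$
By (7.15) and (7.16), the expected numbers of points of $\Pi$ in these sets lie respectively in
$$[1,e],\qquad[1-e^{-c_1},e],\qquad\big[0,\ 2e/(e^{c_1}-1)\big].$$
So, with probability at least some $c_*>0$, there is exactly one point $a$ in $A_0$, exactly one point $b$ in $A_1$, and no point in $A_2$. On this event, $a$ and $b$ are the unique maximizers of $\phi$ on $\Pi\cap K_0$ and $\Pi\cap K_1$, respectively.

Conditionally on the event, $a$ is uniform on $x+\Sigma_s$ and independent of $b$. Since $b-h\in L_j$, the conditional probability that $\|b-h-a\|\le r(s)/2$ is at most
$$\frac{(r(s)/2)^n\operatorname{vol}_n\Sigma_1}{\operatorname{vol}_n\Sigma_s}=2^{-n}\le\frac12 .$$
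By Fubini's theorem, we can fix a locally finite realization of $\Pi$ with the following property. For a set of inputs $x$ of probability at least $c_*/2$, both maximizers exist, are unique, and satisfy
$$\|b-h-a\|\ge\tfrac12c_0(d\sigma)^{1/q}.$$

Finally, consider the continuous losses $f_\gamma(z)=-\operatorname{dist}(z,\Pi)+\gamma\phi(z)$. For the inputs just described, (P) gives $\delta(x+h)-\delta(x)\to b-h-a$ as $\gamma\downarrow0$. Fatou's lemma yields
$$\Omega_1(\sigma)\ge\tfrac14c_0c_*(d\sigma)^{1/q},$$
which completes the proof. ∎
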